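# A short proof of the singular value decay theorem for generalized low rank approximations of matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

Li and Wu justified their randomized algorithm for generalized low rank approximations of matrices (GLRAM) by bounding the $(l+1)$th singular value of the block matrices formed during the iteration. Here $l$ is the reduced dimension, and the bound is $\sqrt N$ times a singular value of one of the $N$ data matrices. We prove this theorem by one factorization and two uses of the inequality $\sigma_j(XY)\le\|X\|_2\,\sigma_j(Y)$. The proof applies to every singular value and to any orthonormal projection matrices, exact or randomized. The constant $\sqrt N$ is best possible for all $N,l\ge2$. We also give short proofs of their other two theorems, with bounds that are quadratic rather than linear in the subspace distances. One concerns the excess error over an optimal pair of projection matrices, and the other is a sufficient condition for the error values to converge.

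**KEYWORDS**

block matrix, generalized low rank approximations of matrices, randomized singular value decomposition, singular value inequality

## 1 | INTRODUCTION

Collections of images and other two-dimensional data are often compressed by projecting all members onto a common pair of low-dimensional subspaces. The GLRAM method of Ye [1] looks for such a pair by alternating between the two sides. Each half-step needs the dominant singular vectors of a large block matrix. To lower the cost, Li and Wu [2] computed these vectors by the randomized singular value decomposition (RSVD) [3], and called the resulting algorithm RGLRAM.

RSVD is most accurate when the singular values of its input decay. Li and Wu therefore single out as their key problem whether the block matrices inherit decay from the data. Their answer, Theorem 3 of Reference 2, is the main subject of this article. Its proof distributes $(N-1)l$ singular values among the blocks and builds a test subspace from the corresponding singular vectors. It then estimates the block matrix on this subspace, and concludes by the Courant–Fischer and interlacing theorems.

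Singular values of block matrices have a long history. Inequalities of Aronszajn type were developed by Thompson and Freede [4], and Bourin and Lee [5, Corollary 2.2] give a version for rectangular blocks. Hayashi's pinching inequality [6,7] compares a positive semidefinite block matrix with its block diagonal part. Combined with further steps, either result yields the decay theorem; see Remark 1. Passing from a sum to a direct sum is also a familiar device, as in the inequality $\sigma_j(A+B)\le2\sigma_j(A\oplus B)$ of Hirzallah and Kittaneh [8]. More recently, Shamrai [9] bounded the truncation error of a concatenated matrix through lower bounds on its singular values.

We claim no new general inequality for block matrices. Our observation is that the order statistic in the theorem of Li and Wu is the $(l+1)$th singular value of a block diagonal matrix, and that this matrix is a factor of the one to be estimated. The whole theorem then follows from the product inequality that already underlies the last step of their proof. No test subspace or distribution of indices is needed.

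In Section 2 we recall the algorithms and state the decay theorem. Section 3.1 contains the short proof. Section 3.2, which is independent of it, proves stronger forms of Theorems 4 and 5 of Reference 2. Examples of equality are given in Section 4, and Section 5 concludes. Table 1 collects the notation.

**TABLE 1** Notation

| Notation | Meaning |
|---|---|
| $A_1,\dots,A_N$ | Real $r\times c$ data matrices, not all zero |
| $l$ | Reduced dimension, $1\le l\le\min\{r,c\}$ |
| $\sigma_j(X)$ | The $j$th largest singular value of $X$, zero if $j>\operatorname{rank}X$ |
| $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_F$ | Spectral and Frobenius norms |
| $S$ | $\sum_{i=1}^N\lVert A_i\rVert_F^2$ |
| Orthonormal $U$ | A matrix with $U^TU=I$ |
| $\operatorname{dist}(U,\tilde U)$ | $\lVert UU^T-\tilde U\tilde U^T\rVert_2\in[0,1]$, the sine of the largest angle between the column spaces |

## 2 | GLRAM AND THE DECAY THEOREM

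For orthonormal $L\in\mathbb R^{r\times l}$ and $R\in\mathbb R^{c\times l}$, put

$$
G_L(R)=[A_1R,\dots,A_NR],\qquad G_R(L)=[A_1^TL,\dots,A_N^TL].
$$

GLRAM seeks to maximize

$$
\varphi(L,R)=\frac1S\sum_{i=1}^N\|L^TA_iR\|_F^2=\frac1S\|L^TG_L(R)\|_F^2=\frac1S\|R^TG_R(L)\|_F^2. \tag{1}
$$

Equivalently, it seeks to minimize the normalized mean square error $\mathrm{NMSE}(L,R)=1-\varphi(L,R)\in[0,1]$.

An orthonormal matrix $U$ with $l$ columns is called *dominant* for $G$ if its column space is spanned by eigenvectors of $GG^T$ belonging to the $l$ largest eigenvalues. By Ky Fan's maximum principle, these are exactly the maximizers of $\|U^TG\|_F$. Hence, in an optimal pair $(L,R)$, the matrix $L$ is dominant for $G_L(R)$ and $R$ is dominant for $G_R(L)$ [1].

Starting from an orthonormal $R_0$, the $t$th iteration of GLRAM chooses

$$
L_t\ \text{ dominant for }\ G_L^{(t)}=G_L(R_{t-1}),\qquad R_t\ \text{ dominant for }\ G_R^{(t)}=G_R(L_t).
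$$

RGLRAM replaces these choices by orthonormal approximations $\tilde L_t,\tilde R_t$ computed with RSVD. We use only their orthonormality, so our results hold for every outcome of the random sampling.

The theorem to be proved is the following. Singular values are counted with multiplicity, $l$ from each block.

**Theorem 1** (Li and Wu [2, Theorem 3]). *Let $N\ge2$ and $t\ge1$. Suppose that the $(N-1)l$-th smallest of the $Nl$ singular values of $A_1^TL_t,\dots,A_N^TL_t$ is $\sigma_f(A_d^TL_t)$. Suppose likewise that the $(N-1)l$-th smallest of those of $A_1R_{t-1},\dots,A_NR_{t-1}$ is $\sigma_g(A_hR_{t-1})$. Then*

$$
\sigma_{l+1}(G_R^{(t)})\le\sqrt N\,\sigma_f(A_d)\qquad\text{and}\qquad\sigma_{l+1}(G_L^{(t)})\le\sqrt N\,\sigma_g(A_h).
$$

## 3 | THEORETICAL ANALYSIS

### 3.1 | The short proof

Our only tool is the textbook inequality [10, Theorem 3.3.16]

$$
\sigma_j(XY)\le\|X\|_2\,\sigma_j(Y). \tag{2}
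$$

For completeness, recall that $\sigma_j(Y)=\min\{\|Y-Z\|_2:\operatorname{rank}Z<j\}$ [11, Section 2.4]. If $Z$ attains this minimum, then $\operatorname{rank}(XZ)<j$ and $\|XY-XZ\|_2\le\|X\|_2\,\sigma_j(Y)$, which is (2).

The next theorem treats both sides and all indices at once.

**Theorem 2.** *Let $C_1,\dots,C_N\in\mathbb R^{m\times n}$, let $W\in\mathbb R^{n\times l}$ be orthonormal, and let $\mu_1\ge\dots\ge\mu_{Nl}$ be the singular values of $C_1W,\dots,C_NW$ taken together. If $1\le j\le Nl$ and $\mu_j=\sigma_f(C_dW)$, then*

$$
\sigma_j\big([C_1W,\dots,C_NW]\big)\le\sqrt N\,\mu_j\le\sqrt N\,\sigma_f(C_d). \tag{3}
$$

*Proof.* Write

$$
[C_1W,\dots,C_NW]=ED,\qquad E=[I_m,\dots,I_m],\quad D=\operatorname{diag}(C_1W,\dots,C_NW).
$$

Since $EE^T=NI_m$, we have $\|E\|_2=\sqrt N$. Since $D$ is block diagonal, $\sigma_j(D)=\mu_j$. Applying (2) twice gives

$$
\sigma_j(ED)\le\sqrt N\,\mu_j=\sqrt N\,\sigma_f(W^TC_d^T)\le\sqrt N\,\sigma_f(C_d).\qquad∎
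$$

*Proof of Theorem 1.* Among $Nl$ numbers, the $(N-1)l$-th smallest is the $(l+1)$th largest. Take $j=l+1$ in Theorem 2, first with $(C_i,W)=(A_i^T,L_t)$ and then with $(C_i,W)=(A_i,R_{t-1})$. ∎

*Remark* 1. Let $B_i=C_iW$ and $G=[B_1,\dots,B_N]$. There are two other routes from known results to the first inequality in (3).

- Corollary 2.2 of Reference 5 gives $\sigma_{k_1+\dots+k_N+1}^2(G)\le\sum_i\sigma_{k_i+1}^2(B_i)$ for nonnegative integers $k_i$. One then lets $k_i$ count those of $\mu_1,\dots,\mu_{j-1}$ that come from $B_i$. This estimate is finer, but it rests on Weyl's inequality for sums and retains the distribution of indices among the blocks.
- The pinching inequality [6,7] gives $G^TG\preceq ND^TD$, to which one applies Weyl's monotonicity theorem. This is the closest relative of our argument, being its squared form. The factorization $G=ED$ makes the pinching inequality and the passage to Gram matrices unnecessary.

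Both routes still need (2), or interlacing, for the second inequality in (3). In the proof above, (2) does all the work.

*Remark* 2. Theorem 2 applies equally to $W=\tilde L_t$ and $W=\tilde R_{t-1}$. It therefore proves the RGLRAM version of Theorem 1, which is asserted without proof in Remark 2 of Reference 2. It also gives a bound that does not depend on the iterates. Some block supplies at least $k=\lceil j/N\rceil$ of $\mu_1,\dots,\mu_j$, and for that block $\mu_j\le\sigma_k(C_iW)\le\sigma_k(C_i)$. Hence, for all orthonormal $L,R$ and $1\le j\le Nl$,

$$
\max\{\sigma_j(G_L(R)),\,\sigma_j(G_R(L))\}\le\sqrt N\,\max_i\sigma_{\lceil j/N\rceil}(A_i).
$$

### 3.2 | Reconstruction error and convergence

The original proofs of Theorems 4 and 5 of Reference 2 are already elementary. We keep their ideas of a bilinear expansion and a telescoping sum, and reduce both theorems to one lemma that gives stronger conclusions. The lemma is a simple instance of the well-known second-order accuracy of Rayleigh–Ritz approximations; see, for example, Reference 12.

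**Lemma 1.** *If $U\in\mathbb R^{m\times l}$ is dominant for $G$ and $\tilde U\in\mathbb R^{m\times l}$ is orthonormal, then*

$$
\|U^TG\|_F^2-\|\tilde U^TG\|_F^2\le\operatorname{dist}(U,\tilde U)^2\,\|G\|_F^2.
$$

*Proof.* Put $s=\operatorname{dist}(U,\tilde U)$. Choose orthonormal eigenvectors $u_1,\dots,u_m$ of $GG^T$, with eigenvalues $\lambda_k\ge0$, such that the first $l$ span the column space of $U$. For $k\le l$,

$$
\|\tilde U^Tu_k\|_2^2=1-\|(UU^T-\tilde U\tilde U^T)u_k\|_2^2\ge1-s^2.
$$

Thus $\|\tilde U^TG\|_F^2=\sum_{k=1}^m\lambda_k\|\tilde U^Tu_k\|_2^2\ge(1-s^2)\|U^TG\|_F^2$. Finally, $\|U^TG\|_F\le\|G\|_F$. ∎

Both $\|G_L(R)\|_F^2$ and $\|G_R(L)\|_F^2$ are at most $S$. By (1), the lemma therefore says that *replacing a dominant factor by one at distance $s$ lowers $\varphi$ by at most $s^2$.*

**Theorem 3.** *Let $(L,R)$ minimize the NMSE, and let $(\tilde L,\tilde R)$ be any orthonormal pair of the same sizes. With $a=\operatorname{dist}(L,\tilde L)$ and $b=\operatorname{dist}(R,\tilde R)$,*

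$$
0\le\mathrm{NMSE}(\tilde L,\tilde R)-\mathrm{NMSE}(L,R)\le\min\{a^2+ab+b^2,\ a+b\}. \tag{4}
$$

*Proof.* Denote the difference by $\varepsilon$. By optimality, $0\le\varepsilon\le1$. The bilinear form $F(X,Y)=S^{-1}\sum_i\operatorname{tr}(A_i^TXA_iY)$ satisfies $F(LL^T,RR^T)=\varphi(L,R)$, and similarly for any other orthonormal pair. Expanding it gives

$$
\varepsilon=[\varphi(L,R)-\varphi(\tilde L,R)]+[\varphi(L,R)-\varphi(L,\tilde R)]-F(\tilde L\tilde L^T-LL^T,\ \tilde R\tilde R^T-RR^T).
$$

By Lemma 1, the brackets are at most $a^2$ and $b^2$. By the Cauchy–Schwarz inequality, $|F(X,Y)|\le\|X\|_2\|Y\|_2$, so the last term is at most $ab$ in absolute value. Hence $\varepsilon\le a^2+ab+b^2\le(a+b)^2$, and also $\varepsilon\le\sqrt\varepsilon\le a+b$. ∎

For $(\tilde L,\tilde R)=(\tilde L_t,\tilde R_t)$, the bound $a+b$ in (4) is Theorem 4 of Reference 2.

We turn to convergence. Let $\tilde L_0,\tilde R_0$ be orthonormal. Let $\hat L_t$ be dominant for $G_L(\tilde R_{t-1})$, and let $\hat R_t$ be dominant for $G_R(\tilde L_t)$. Put

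$$
a_t=\operatorname{dist}(\hat L_t,\tilde L_t),\qquad b_t=\operatorname{dist}(\hat R_t,\tilde R_t),\qquad \eta_t=\mathrm{NMSE}(\tilde L_t,\tilde R_t),
$$

$$
\delta_t=[\varphi(\hat L_t,\tilde R_{t-1})-\varphi(\tilde L_{t-1},\tilde R_{t-1})]+[\varphi(\tilde L_t,\hat R_t)-\varphi(\tilde L_t,\tilde R_{t-1})].
$$

By (1), $\delta_t$ is the right-hand side of condition (28) in Reference 2.

**Theorem 4.** *For every $t\ge1$, we have $\eta_{t-1}-\eta_t\ge\delta_t-a_t^2-b_t^2$. In particular, if $a_t^2+b_t^2\le\delta_t$ for all $t\ge t_0\ge1$, then the sequence $(\eta_t)_{t\ge t_0-1}$ is nonincreasing and converges.*

*Proof.* From the definitions,

$$
\eta_{t-1}-\eta_t=\delta_t-[\varphi(\hat L_t,\tilde R_{t-1})-\varphi(\tilde L_t,\tilde R_{t-1})]-[\varphi(\tilde L_t,\hat R_t)-\varphi(\tilde L_t,\tilde R_t)].
$$

By Lemma 1, the brackets are at most $a_t^2$ and $b_t^2$. The second assertion follows because $\eta_t\ge0$. ∎

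*Remark* 3. Theorem 5 of Reference 2 assumes $a_t+b_t\le\delta_t$. Since $a_t,b_t\le1$, this implies our hypothesis. As in that article, convergence refers to the NMSE values and not to the projection matrices.

## 4 | EXAMPLES

The following examples are exact and require no numerical computation.

**Example 1.** We show that $\sqrt N$ cannot be reduced in Theorem 1 for any $N,l\ge2$. Take $r=l$ and $c=l+1$, and let $e_1,\dots,e_{l+1}$ be the standard basis of $\mathbb R^{l+1}$. Define the data by

$$
\begin{aligned}
A_1^T&=[e_{l+1},\sqrt N e_1,\dots,\sqrt N e_{l-1}],\\
A_2^T&=[e_{l+1},\sqrt N e_l,0,\dots,0],\\
A_i^T&=[e_{l+1},0,\dots,0]\qquad(3\le i\le N),
\end{aligned}
$$

where each matrix has $l$ columns. Every $L_t$ is a square orthogonal matrix, so $A_i^TL_t$ and $A_i$ have the same singular values, namely the norms of the displayed columns. Taken together, the nonzero ones are $\sqrt N$, repeated $l$ times, and $1$, repeated $N$ times. Thus $\sigma_f(A_d)=1$ in Theorem 1. On the other hand,

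$$
G_R^{(t)}(G_R^{(t)})^T=\sum_iA_i^TA_i=NI_{l+1},
$$

so $\sigma_{l+1}(G_R^{(t)})=\sqrt N$ at every iteration.

**Example 2.** The quadratic order in Theorem 3 is also best possible. Take $N=l=1$ and $A_1=\operatorname{diag}(1,0)$. Let $L=R=\tilde R=(1,0)^T$ and $\tilde L=(\cos\theta,\sin\theta)^T$. Then $a=|\sin\theta|$ and $b=0$, and the difference in (4) equals $a^2$.

## 5 | CONCLUDING REMARKS

The decay theorem of Li and Wu follows from writing the GLRAM block matrix as $[I,\dots,I]$ times a block diagonal matrix. The argument uses only the orthonormality of the projection matrices, so it covers the exact and randomized iterations together. It bounds every singular value, and its constant is attained.

Dominance of the exact factors matters only for the error and convergence estimates, where it turns linear bounds into quadratic ones. All of these results are deterministic. We have not revisited the probabilistic Corollary 1 of Reference 2, and we do not estimate the probability that RSVD satisfies the hypothesis of Theorem 4.

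## REFERENCES

1. Ye J. Generalized low rank approximations of matrices. Mach Learn. 2005;61:167–191.
2. Li K, Wu G. A randomized generalized low rank approximations of matrices algorithm for high dimensionality reduction and image compression. Numer Linear Algebra Appl. 2020;e2338. https://doi.org/10.1002/nla.2338
3. Halko N, Martinsson PG, Tropp JA. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 2011;53:217–288.
4. Thompson RC, Freede LJ. Eigenvalues of partitioned hermitian matrices. Bull Austral Math Soc. 1970;3:23–37.
5. Bourin JC, Lee EY. A Pythagorean theorem for partitioned matrices; 2020. arXiv:2011.13261.
6. Hayashi M. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. J Phys A. 2002;35:10759–10773.
7. Winter A. Generalised pinching inequality; 2025. arXiv:2510.19111.
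8. Hirzallah O, Kittaneh F. Inequalities for sums and direct sums of Hilbert space operators. Linear Algebra Appl. 2007;424:71–82.
9. Shamrai M. Concatenated matrix SVD: compression bounds, incremental approximation, and error-constrained clustering; 2026. arXiv:2601.11626.
10. Horn RA, Johnson CR. Topics in matrix analysis. Cambridge: Cambridge University Press, 1991.
11. Golub GH, Van Loan CF. Matrix computations. 4th ed. Baltimore: Johns Hopkins University Press, 2013.
12. Knyazev AV, Argentati ME. Rayleigh–Ritz majorization error bounds with applications to FEM. SIAM J Matrix Anal Appl. 2010;31:1521–1537.
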